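# The Price of Byzantine Clients in Variance-Reduced Optimization with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byz-VR-MARINA-PP minimizes nonconvex finite sums when only a sample of the clients works in each round and some clients are malicious. We determine how far its guarantee can be improved. Suppose that there are $M$ clients with $n$ samples each, that a fraction $\delta$ of them is Byzantine, and that cohorts have size $C$. Put $K=L\Delta/\varepsilon^2$. Up to logarithms, the optimal parallel time for finding an $\varepsilon$-stationary point is

$$
n+K+\sqrt{\tfrac nC}\,K+\min\Big\{\delta\sqrt n\,K,\ (\delta nK)^{2/3}\big(\tfrac MC\big)^{1/3}\Big\}.
$$

The lower bound allows randomization, local training, client identities and unlimited messages. It holds for identical local objectives, under the Polyak–Łojasiewicz condition, and for attackers who neither collude nor observe the other clients. A new method attains the bound.

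## 1 Introduction

A malicious client can hide in the sampling noise of the honest ones. This is why variance reduction has become a standard defense in distributed training (Wu et al., 2020; Gorbunov et al., 2023).

Chapter 7 of Malinovskii (2026), based on Malinovsky et al. (2024), extends this defense to partial participation. Its method, Byz-VR-MARINA-PP, usually collects clipped gradient differences from a small random cohort, and occasionally collects full gradients from a large one. Its complexity contains a Byzantine term that no increase in the cohort size removes. Section 9.2.3 of the thesis suggests that such guarantees are pessimistic because they assume omniscient, colluding attackers. This leads to our question.

> *How much of the Byzantine term is unavoidable, and does it shrink when the attackers are weak?*

### 1.1 Contributions

We measure parallel time: a round in which each participant may evaluate $b$ sample gradients costs $b$. Define

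$$
\mathcal T:=n+K+\sqrt{\tfrac nC}\,K+\min\Big\{\delta\sqrt n\,K,\ (\delta nK)^{2/3}\big(\tfrac MC\big)^{1/3}\Big\}.\tag{1}
$$

- **A lower bound for every method.** Time $\widetilde\Omega(\mathcal T)$ is necessary (Theorem 1). To our knowledge, this is the first lower bound on the extra time that Byzantine clients cause in nonconvex finite-sum optimization.
- **A matching method.** Byz-Tree-PP needs time $\widetilde O(\mathcal T)$ and $\widetilde O(K)$ rounds (Theorem 2). This improves the known guarantees, also under full participation (Table 1).
- **Weak attackers are as harmful as omniscient ones.** The attackers in Theorem 1 act in isolation, while Theorem 2 allows arbitrary collusion.

**Table 1.** The Byzantine term in the time complexity, without logarithms.

| Result | Participation | Byzantine term |
|---|---|---|
| Byz-VR-MARINA-PP (Malinovskii, 2026)$^{(a)}$ | partial | $\delta^{1/3}n^{2/3}K$ |
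| Byz-DASHA-PAGE (Rammal et al., 2024)$^{(b)}$ | full | $\sqrt{\delta n}\,K$ |
| **Upper and lower bounds here** | any | $\min\{\delta\sqrt nK,\ (\delta nK)^{2/3}(M/C)^{1/3}\}$ |

$^{(a)}$ We use the most favorable case: no compression, no heterogeneity, and no cohort with too many attackers. With batch size $b$ and refresh probability $p$, the thesis's appendix gives $O\big(K(1+(pCb)^{-1/2}+p^{-1}\sqrt{\delta/b})\big)$ rounds of mean length $O(b+pn)$. We optimize over $b$ and $p$.

$^{(b)}$ Without compression, the bound is $O\big(K(1+b^{-1}\sqrt n(M^{-1/2}+\sqrt\delta))\big)$ rounds of mean length $O(b)$.

### 1.2 Related work

**Byzantine lower bounds.** Karimireddy et al. (2022) show that heterogeneity forces an error floor of order $\delta\zeta^2$. Ruan et al. (2026) give tight error bounds for robust SGD. Alistarh et al. (2018) and Yin et al. (2018) prove statistical lower bounds, and Shi et al. (2025) treat stochastic methods built on robust aggregators. These results do not bound the Byzantine term in (1), which is present even when there is no error floor and exact gradients are available at cost $n$. Our attack is a sequential version of the mixture argument for Huber contamination (Chen et al., 2018).

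**Finite sums.** Without attackers, PAGE (Li et al., 2021) needs $O(n+\sqrt nK)$ sequential calls. Peng et al. (2026) prove this optimal for individually smooth components, so the first three terms of (1) are known for $C=1$. We borrow their idea of spreading a weak signal over a dense table of signs. We combine it with a chain in the style of Carmon et al. (2020).

**Ingredients of our method.** Centered clipping is due to Karimireddy et al. (2021). Nested and tree-based variance reduction appear in Zhou et al. (2018) and Asi et al. (2021). Regatti et al. (2020) use reputation scores, and Gorbunov et al. (2022) use random checks. Our weights follow Freund and Schapire (1997). Kane et al. (2024) study the related problem of online robust mean estimation.

## 2 Preliminaries

Let $\mathcal G\subseteq[M]$ be the set of honest clients, and let $G=|\mathcal G|$. The remaining set $\mathcal B$ is fixed and has at most $\delta M$ elements, where $0<\delta<1/2$. The objective is

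$$
f(x)=\frac1G\sum_{m\in\mathcal G}f_m(x),\qquad f_m(x)=\frac1n\sum_{i=1}^nf_{m,i}(x).
$$

**Notation.** We write $\operatorname{clip}_\lambda$ for projection onto the Euclidean ball of radius $\lambda$. Throughout,

$$
K=L\Delta/\varepsilon^2\ge2,\qquad h=\lceil c_h\log(MnK)\rceil,
$$

where $c_h$ is a sufficiently large absolute constant. The notation $O(\cdot)$, $\Omega(\cdot)$ hides absolute constants, and a tilde also hides powers of $h$.

**Assumption 1 (Smoothness).** Each $f_{m,i}$ with $m\in\mathcal G$ has an $L$-Lipschitz gradient, and $f(0)-f^\star\le\Delta$, where $f^\star=\inf f$.

**Assumption 2 (Heterogeneity).** For all $x$, $\frac1G\sum_{m\in\mathcal G}\|\nabla f_m(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 3 (PŁ condition, optional).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^\star)$.

**Definition 1 (Method with time budget $T$).** Each round has three stages.

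1. The server announces an integer length $b\ge1$.
2. If $b<n$, a fresh uniformly random cohort of $C$ clients is drawn. If $b\ge n$, the server may choose any cohort.
3. Each cohort member receives a message, makes at most $b$ adaptive calls $(i,x)\mapsto(f_{m,i}(x),\nabla f_{m,i}(x))$, and replies.

The lengths always sum to at most $T$. The server then outputs $\hat x$. Messages are authenticated and unlimited in size. All parties may randomize and keep unlimited state.

Byz-VR-MARINA-PP, stopped when its budget is spent, is such a method for any compressor and any size of its large cohorts.

In general, Byzantine clients know all data and everything that has happened, but not future random choices. The lower bound needs much less.

**Definition 2 (Isolated attacker).** An isolated attacker runs the prescribed client program on invented oracle answers. These answers depend only on $f$, the round lengths so far, its own calls and its private coins. They are consistent with some dataset of $n$ functions that are $L$-smooth and average to $f$.

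## 3 The Lower Bound

**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every method with time budget $T\le c\,h^{-5/2}\mathcal T$, there exist

- a problem satisfying Assumptions 1–3 with $\zeta=0$ and $\mu=2L/K$, in dimension polynomial in $MnK$, and
- a set of at most $\delta M$ isolated attackers,

such that, with probability greater than $1/3$,

$$
f(\hat x)-f^\star>\Delta/4\qquad\text{and}\qquad\|\nabla f(\hat x)\|>\varepsilon .
$$

The proof is in Appendix B. We explain its mechanism here.

**A weak signal.** The objective descends along a hidden path with about $\rho K$ forks. Each sample carries a random sign for every edge. On every honest client, these signs average exactly to $\rho$ on the path and to zero elsewhere. One client needs time of order $n$ to read a fork. A large honest cohort reads it much sooner by pooling its samples.

**Erasing the signal.** The attackers tilt their own signs by about $-\rho/\delta$, so the pooled samples look like pure noise. Once the path is known, the server can look back for this tilt. However, a client that has reported $W$ samples in short rounds cannot be identified while $\rho\sqrt W\ll\delta$.

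Random cohorts give $W\approx n+TC/M$. Taking the largest undetectable $\rho$ therefore gives, up to logarithms,

$$
T\sqrt{n+TC/M}\gtrsim\delta nK .
$$

The two terms under the root produce the two branches of the minimum in (1).

## 4 New Method: Byz-Tree-PP

In Byz-VR-MARINA-PP, the bias of successive gradient differences adds up until the next refresh. We make two changes. First, a binary tree expresses each estimator through at most $h$ differences. Second, the server checks one step of every finished phase and learns whose replies to discount.

The method uses two subroutines.

**Full$(x)$.** Every client is asked for $\nabla f_m(x)$. Let $X_m$ be its reply. Choose a reply $a$ that has more than half of the replies within distance $4\zeta$, and return

$$
a+\frac1M\sum_{m=1}^M\operatorname{clip}_{12\zeta/\sqrt\delta}(X_m-a).
$$

**Diff$(x,x',b)$.** Run $h$ rounds of length $2b$ with independent uniform cohorts of size $C$. Each participant averages $\nabla f_{m,i}(x)-\nabla f_{m,i}(x')$ over $b$ independent uniform indices. Clip all replies at level $L\|x-x'\|$, which leaves honest replies unchanged. Denote the $J=hC$ replies by $X_j$ and their senders by $m_j$.

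Pick one uniformly random reply from each round. Let $a$ be a picked reply that has more than half of the picked replies within distance $\lambda/3$. If there is none, set $a=0$. Define

$$
Y_j=\operatorname{clip}_\lambda(X_j-a),\qquad
\bar Y=\frac1J\sum_jY_j,\qquad
U_m=2\delta\Big(\bar Y-\frac MJ\sum_{j:\,m_j=m}Y_j\Big),\qquad U_0=0 .
$$

For a probability vector $w$ on $\{0,\dots,M\}$, the resulting estimate is

$$
\widehat D(w)=a+\bar Y+\sum_mw_mU_m .
$$

**Algorithm 1 (Byz-Tree-PP).** Start from $x_0=0$ and repeat the following phase $E$ times. We use the convention $0/\|0\|=0$.

1. Set $g_0=\mathrm{Full}(x_0)$ and $x_1=x_0-\gamma g_0/\|g_0\|$.
2. For $k=1,\dots,q-1$, let $\ell$ be the largest power of two dividing $k$. Run $\mathrm{Diff}(x_k,x_{k-\ell},\lceil n\ell^2/q^2\rceil)$ and set
$$g_k=g_{k-\ell}+\widehat D(w),\qquad x_{k+1}=x_k-\gamma g_k/\|g_k\|.$$
3. Draw $k$ uniformly from $\{0,\dots,q-1\}$. Compute $\tilde g=\mathrm{Full}(x_k)$ and $v=(g_k-\tilde g)/\|g_k-\tilde g\|$.
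4. Let $z_m$ be the sum of $\langle v,U_m\rangle$ over the calls to Diff whose estimates make up $g_k-g_0$. Multiply each $w_m$ by $e^{-\eta z_m}$ and normalize. Set $x_0\leftarrow x_q$.

Output one of the points $x_0,\dots,x_{q-1}$ of one of the phases, uniformly at random.

## 5 Convergence Results

For a sufficiently large absolute constant $c_\gamma$, set

$$
\gamma=\frac{\varepsilon}{c_\gamma h^3L},\qquad
q=\Big\lfloor\min\Big\{K,\ \sqrt{nC},\ \max\Big\{\frac{\sqrt n}{\delta},\Big(\frac{nCK}{\delta^2M}\Big)^{1/3}\Big\}\Big\}\Big\rfloor,\qquad
E=\Big\lceil\frac{6\Delta}{\gamma\varepsilon q}\Big\rceil,
$$

$$
\sigma=\frac{L\gamma q}{\sqrt n},\qquad\lambda=48\Big(h\sigma+\frac{\zeta}{\sqrt\delta}\Big).
$$

If $E<M/C$, use $w=(1,0,\dots,0)$ and $\eta=0$. In this case the method ignores identities. Otherwise, start from uniform weights and use $\eta=(4\delta\lambda h)^{-1}\sqrt{C/(ME)}$.

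**Theorem 2.** Let Assumptions 1 and 2 hold, with $\delta\le1/4$ and

$$
\zeta\sqrt{\delta+1/C}\le\varepsilon/(c_\gamma h^3).\tag{2}
$$

Run Algorithm 1 with $\zeta$ increased so that (2) is an equality. Against any attack, its output satisfies $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon/3$. The method uses time $O(h^4\mathcal T)$ and $O(h^4K)$ rounds.

The proof is in Appendix C. For $C\ge1/\delta$, condition (2) matches the error floor of Karimireddy et al. (2022) up to logarithms.

**Corollary 1.** Under the conditions of Theorem 2, the optimal time for reaching $\|\nabla f(\hat x)\|\le\varepsilon$ with probability $2/3$ is $\widetilde\Theta(\mathcal T)$. Under Assumption 3, the same holds for reaching $f(\hat x)-f^\star\le\Delta/4$, with $K=2L/\mu$ and $\varepsilon^2=\mu\Delta/2$.

*Proof.* Combine Theorems 1 and 2 with Markov's inequality and the PŁ inequality. ∎

**Large populations.** If $M/C\ge\delta K/\sqrt n$, the Byzantine term is $\delta\sqrt nK$. In this regime identities do not help, and neither do cohorts larger than $1/\delta^2$. For constant $\delta$, the whole federation is no faster, up to logarithms, than one honest client running PAGE.

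**Returning clients.** Under full participation, the Byzantine term is at most $(\delta nK)^{2/3}$, which grows only as $\varepsilon^{-4/3}$. Sampling multiplies this term by $(M/C)^{1/3}$, because the server gathers less evidence about each client. At a fixed cohort size and Byzantine fraction, a larger population is therefore harder.

**An example.** Take $n=C=K$ and constant $\delta$. Up to logarithms, the times are as follows.

| Setting | Time |
|---|---|
| Optimal, no attackers | $n$ |
| Optimal, $M=C$ | $n^{4/3}$ |
| Optimal, $M\ge n^{3/2}$ | $n^{3/2}$ |
| Guarantee of Byz-VR-MARINA-PP | $n^{5/3}$ |

## 6 Concluding Remarks

The Byzantine term of Byz-VR-MARINA-PP can be reduced to the minimum in (1) and, up to logarithms, no further. Forbidding collusion or eavesdropping does not change this.

The lower bound covers compressed methods, but our matching method is uncompressed. We do not determine the optimal time when (2) fails or when $\delta$ approaches $1/2$. The hard instance gives different clients different samples with the same average, so it does not apply when all clients hold one common dataset.

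## Appendix A: Useful Facts

**Azuma–Hoeffding inequality.** A real martingale with at most $r$ increments, each bounded in absolute value by $u$, ever rises by $t$ with probability at most $\exp(-t^2/(2ru^2))$.

**Vector Hoeffding inequality** (Pinelis, 1994, Theorem 3.5). The average of $b$ independent mean-zero Euclidean vectors of norm at most $u$ has norm at least $t$ with probability at most $2\exp(-bt^2/(2u^2))$.

**Exponential weights.** Let $w^1$ be uniform on $\{0,\dots,M\}$, and let $w_m^{t+1}\propto w_m^te^{-\eta z_m^t}$ with $\eta|z_m^t|\le1$. For every probability vector $w^\star$,

$$
\sum_{t=1}^E\langle w^t-w^\star,z^t\rangle\le\frac{\log(M+1)}{\eta}+\eta\sum_{t=1}^E\sum_mw_m^t(z_m^t)^2.\tag{3}
$$

This follows by telescoping the logarithm of the total weight and using $e^{-u}\le1-u+u^2$ for $|u|\le1$.

## Appendix B: Missing Proofs for the Lower Bound

### B.1 The hard instance

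Fix smooth nondecreasing functions $\Psi$ and $\chi$ with these properties.

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$.
- $\chi=0$ on $(-\infty,-2]$, and $\chi'\le3$ everywhere.
- $\chi'$ equals $3$ on $[-1,2]$, is nonincreasing on $[2,3]$, and vanishes on $[3,\infty)$.

Then $0\le\chi\le15$. The function $\chi(y)-y^2/2$ attains its maximum $A\in(0,15]$ at a point $y^\star\in(2,3)$.

**The graph.** Let $N\ge2$ be even. There is one coordinate $x_{l,v}$ for every layer $l\in[N]$ and word $v\in\{0,1\}^h$. Layer $0$ consists of constants: $x_{0,v}$ equals $2$ for the zero word and $0$ otherwise.

An edge is a pair $e=(l,u)$ with $l\in[N]$ and $u\in\{0,1\}^{h+1}$. Let $u^-$ and $u^+$ be the first and last $h$ bits of $u$. The tail of $e$ is $(l-1,u^-)$, and we put

$$
g_e(x)=\Psi(x_{l-1,u^-})\,\chi(x_{l,u^+}).
$$

**The path.** Draw independent fair bits $s_1,\dots,s_N$, and put $s_l=0$ for $l\le0$. The *true* nodes and edges are

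$$
v_l=(s_{l-h+1},\dots,s_l),\qquad e_l=\big(l,(s_{l-h},\dots,s_l)\big).
$$

Write $y_l=x_{l,v_l}$. For a sufficiently large absolute constant $c_1\ge6$, let $R=c_1\sqrt N$ and $\vartheta(x)=1-\Psi(\|x\|/R)$. Define

$$
H(x)=\sum_{l=1}^N\Psi(y_{l-1})\chi(y_l),\qquad F(x)=\tfrac12\|x\|^2-\vartheta(x)H(x).
$$

**The samples.** Let $0<\rho\le1$. Suppose that the numbers $\xi_{m,i,e}\in[-1,1]$ average over $i$ to $\rho$ on true edges and to $0$ on all other edges. Set

$$
\phi_{m,i}(x)=\frac\rho2\|x\|^2-\vartheta(x)\sum_e\xi_{m,i,e}\,g_e(x).
$$

Every client's average is exactly $\rho F$, so $\zeta=0$.

Call $x$ *early* if $\|x\|\ge2R$, or if $y_l\le1$ for all $l\ge N/2$.

**Lemma 1.**

1. Every $\phi_{m,i}$ is $c_0$-smooth for an absolute constant $c_0$.
2. $F^\star=-AN$, and $\|\nabla F(x)\|^2\ge(F(x)-F^\star)/R^2$ for all $x$.
3. Every early point satisfies $F(x)-F^\star\ge\frac12(F(0)-F^\star)>0$.

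*Proof.* (1) Let $S=\sum_e\xi_{m,i,e}g_e$. Each coordinate belongs to at most four edges, so $\|\nabla^2S\|=O(1)$. If $\|x\|\le2R$, at most $4R^2$ coordinates exceed $1$. Hence $|S|=O(R^2)$ and $\|\nabla S\|=O(R)$ on the support of $\vartheta$. Since $\|\nabla\vartheta\|=O(1/R)$ and $\|\nabla^2\vartheta\|=O(1/R^2)$, the product rule gives the claim.

(2) Since $H\ge0$,

$$
F(x)\ge\sum_{l=1}^N\Big(\tfrac12y_l^2-\Psi(y_{l-1})\chi(y_l)\Big)\ge-AN.\tag{4}
$$

Equality holds when $y_1=\dots=y_N=y^\star$ and all other coordinates vanish. For the gradient inequality, consider three cases.

- Suppose $\|x\|\ge R$. We have $\|\nabla(\vartheta H)\|=O(\sqrt N)$ uniformly over $c_1\ge1$. For large $c_1$ this gives $\|\nabla F\|\ge\|x\|/2$, while $F-F^\star\le\|x\|^2$.
- Suppose $\|x\|<R$ and some $y_l<2$. For the first such $l$, we have $\partial F/\partial y_l\le y_l-\chi'(y_l)\le-1$, while $F-F^\star\le R^2$.
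- The remaining points form a convex set that contains the minimizer. On it, $F$ and $\nabla F$ agree with the function $\frac12\|x\|^2-\sum_l\chi(y_l)$ and its gradient. This function is $1$-strongly convex there, so $\|\nabla F\|^2\ge2(F-F^\star)$.

(3) If $\|x\|\ge2R$, then $F(x)\ge0$. At any other early point, the last $N/2$ terms in (4) are nonnegative, so $F(x)\ge-AN/2$. Finally, $F(0)=-\chi(0)\in(-AN,0]$. ∎

**Scaling.** Put $f_{m,i}(x)=(L\theta^2/c_0)\,\phi_{m,i}(x/\theta)$, and choose $\theta$ so that $f(0)-f^\star=\Delta$. The components are $L$-smooth, and the PŁ constant is at least $L\rho/(2c_0R^2)$. This is at least $2L/K$ whenever

$$
N\le c_2\rho K,\tag{5}
$$

for an absolute constant $c_2\le1$. Early points have gap at least $\Delta/2$ after scaling. From now on we work in unscaled coordinates.

### B.2 Main lemma

Let $n_0=\lfloor n/4\rfloor$ and $W=2TC/M+nh$.

**Lemma 2.** Let $\rho=2k/n\le1/4$ for a positive integer $k$, and suppose that $2h(2+4T/n_0)\le N\le K$. Assume that

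$$
\text{(a)}\quad\rho\le\frac1{2\sqrt{hCn}}\qquad\text{or}\qquad\text{(b)}\quad\rho\le\frac{\delta}{144\,h\sqrt W}.
$$

For every method with budget $T$, there are a path, coefficients $\xi$ and at most $\delta M$ isolated attackers such that the output is early with probability at least $3/4$.

*Proof.* **STEP 1 (Random data).** Let $n'=2\lfloor n/2\rfloor$. Independently for each client and edge, draw $(\xi_{m,i,e})_{i\le n'}$ uniformly from the sign vectors with sum $\Sigma_e$. Here $\Sigma_e=2k$ on true edges and $\Sigma_e=0$ elsewhere. If $n$ is odd, the last coefficient is zero.

A call at $x$ *touches* an edge if $\|x\|<2R$ and the tail coordinate of the edge exceeds $1$. The answer is determined by the call and the signs of the touched edges, so we may generate each sign when it is first needed. Suppose that $r$ signs with sum $S$ have been generated for a given client and edge. The next one equals $\xi\in\{\pm1\}$ with probability

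$$
\frac12\Big(1+\xi\,\frac{\Sigma_e-S}{n'-r}\Big).\tag{6}
$$

The *level-$a$ rule* is (6) with $\Sigma_e=2k$ only on the true edges in layers at most $a$, and $\Sigma_e=0$ elsewhere. We truncate its probabilities to $[0,1]$ so that it is defined after every history. It depends on the path only through $s_{\le a}$. Honest clients follow level $N$.

Suppose that two levels disagree on an edge and $r<n_0$. Then no truncation occurs, and the ratio of the higher-level probability to the lower-level one is

$$
1+\frac{2k\xi}{n'-r-\xi S}\in[1-2\rho,\,1+2\rho].\tag{7}
$$

Indeed, the denominator is at least $n/2$. This ratio has mean one under the lower level. Also, any list of at most $n_0$ signs can be completed to either target sum.

**STEP 2 (Blocks and a reference game).** Call a round *short* if its length is at most $n_0$. Group consecutive short rounds greedily into *open blocks* of total length at most $n_0$. Split every other round, of length $b$, into $\lceil b/n_0\rceil$ *silent blocks* with at most $n_0$ calls per client. There is no communication inside a silent block.

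There are at most $2T/n_0$ silent blocks. An open block and the round that follows it have total length greater than $n_0$, so there are at most $1+2T/n_0$ open blocks. Regard the output as a call in one further open block, and number the blocks $j=0,1,\dots$. By hypothesis, $(j+1)h\le N/2$ for every block.

A call in block $j$ *escapes* if $\|x\|<2R$ and $y_l>1$ for some $l\ge(j+1)h$. An output that does not escape is early. Until the first escape:

- block $j$ touches no true edge beyond layer $(j+1)h$;
- the true edges beyond layer $jh$ are untouched when block $j$ starts.

Consequently, (7) applies to those edges throughout block $j$.

In the *reference game*, every client runs the prescribed program, and the signs in block $j$ are generated at the following levels.

| | Open block | Silent block |
|---|---|---|
| Case (a) | $(j+1)h$ | $(j+1)h$ |
| Case (b) | $jh$ | $(j+1)h$ |

The game continues after an escape. Its history before block $j$ therefore depends on the path only through $s_{\le jh}$.

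**STEP 3 (Escapes are rare in the reference game).** First suppose that block $j$ is run at level $jh$. Each node $v_l$ with $l\ge(j+1)h$ is then uniform and independent of the calls in this block. A call with $\|x\|<2R$ has at most $4R^2$ coordinates above $1$, and the block has at most $Mn$ calls. The probability of an escape in the block is thus at most

$$
\pi:=4MnR^22^{-h}.
$$

Now suppose that the block is run at level $(j+1)h$. In a silent block, consider the calls of one client, of which there are at most $B=n$. In an open block of case (a), consider all calls, of which there are at most $B=Cn$. In both situations, the considered calls depend on no other signs drawn in the block. Our hypotheses also give $4\rho^2hB\le1$.

Let $Z$ be the likelihood ratio of their signs relative to level $jh$. If there was no earlier escape, $Z$ is a product of at most $hB$ factors of the form (7). Its conditional second moment under level $jh$ is therefore at most

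$$
(1+4\rho^2)^{hB}\le3 .
$$

By Cauchy–Schwarz, the probability that there was no earlier escape and one of these calls escapes is at most $\sqrt{3\pi}$.

Summing over clients and blocks bounds the probability of any escape by $NM\sqrt{3\pi}$. Since $N\le K$ and $R^2=O(K)$, this is at most $1/16$ when $c_h$ is large.

In case (a), the game with only honest clients agrees with the reference game until the first escape. Averaging over the data proves the lemma in this case. We continue with case (b).

**STEP 4 (The attack reproduces the reference game).** Make each client Byzantine independently with probability $\alpha=\delta/16$. For the next sign of client $m$, let $P$ denote its level-$N$ law and $Q$ its reference law. Let $\Lambda_m$ be the product of $P(\xi)/Q(\xi)$ over the client's previous signs.

As long as none of its calls has escaped and $\Lambda_m\le1+\alpha/2$, an attacker draws its next sign from

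$$
\beta(\xi)=\frac{Q(\xi)-(1-\alpha)\Lambda_mP(\xi)}{1-(1-\alpha)\Lambda_m}.\tag{8}
$$

Afterwards it uses $P$.

While (8) is in use, either $P=Q$ or (7) holds. Since $2\rho\le\alpha/2$ and $(1-\alpha)(1+\alpha/2)^2\le1$, formula (8) defines a probability distribution. Its support lies in that of $P$, so the invented signs always extend to a valid dataset. The attacker is therefore isolated.

Stop the game at the first escape, or when some $\Lambda_m$ first exceeds $1+\alpha/2$. We claim that until then, conditionally on the path and the history, client $m$ is honest with probability $(1-\alpha)\Lambda_m$, independently of the other clients.

The claim holds initially. If it holds before a draw, the new sign has conditional law

$$
(1-\alpha)\Lambda_mP+\big(1-(1-\alpha)\Lambda_m\big)\beta=Q .
$$

By Bayes' rule, the probability that client $m$ is honest becomes $(1-\alpha)\Lambda_mP(\xi)/Q(\xi)$. The other clients are unaffected. This proves the claim by induction. It also shows that the real and reference games have the same law up to the stopping time.

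**STEP 5 (The attack lasts to the end).** We work in the reference game. Let $W_m$ be the total length of the short rounds in which client $m$ participates. The length $b\le n$ of such a round is fixed before its cohort is drawn, so

$$
\mathbb E\big[e^{(b/n)\mathbf 1\{m\text{ is drawn}\}}\mid\text{past}\big]\le\exp\Big(\frac{2Cb}{Mn}\Big).
$$

The corresponding exponential supermartingale gives $\Pr(W_m>W)\le e^{-h}$.

Before an escape, $\Lambda_m$ is a martingale that changes only in open blocks, and at most $h$ times per call. Before the stopping time, each change is at most $3\rho$ in absolute value. By Azuma–Hoeffding and (b), the probability that it crosses $1+\alpha/2$ within its first $hW$ changes is at most

$$
\exp\Big(-\frac{\alpha^2}{72\rho^2hW}\Big)\le e^{-h}.
$$

The game is therefore stopped with probability at most $1/16+2Me^{-h}\le1/8$.

By Markov's inequality, there are more than $\delta M$ attackers with probability at most $1/16$. Thus, with probability at least $13/16$, the number of attackers is admissible and the output is early. Fixing the path, the honest data and the Byzantine set by averaging completes the proof. ∎

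### B.3 Proof of Theorem 1

With $\mu=2L/K$, a gap greater than $\Delta/4$ implies $\|\nabla f\|>\varepsilon$. It therefore suffices to consider the gap. Suppose that a method with budget $T$ reaches gap at most $\Delta/4$ with probability at least $2/3$ on every problem of the stated kind. We prove that $T=\Omega(h^{-5/2}\mathcal T)$.

**The term $n$.** In dimension one, let $\theta=\sqrt{2\Delta/L}$, let $s=\pm1$ be uniform, and set

$$
f_{m,i}(x)=\tfrac L2(x-s\theta)^2+t\,(Z_{m,i}-\bar Z_m)\,x.
$$

Here the $Z_{m,i}$ are independent standard Gaussians, and $\bar Z_m$ is their mean on client $m$.

If $T<n$, each client sees at most $n-1$ of its linear coefficients. By exchangeability, we may take these to be the first $n-1$. They form a nondegenerate Gaussian vector with covariance proportional to $t^2$. As $t\to\infty$, the total variation distance between the cases $s=1$ and $s=-1$ tends to zero.

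No output succeeds for both values of $s$. For large $t$, the average success probability is therefore below $2/3$. Hence $T\ge n$.

**The term $K$.** Take $\rho=1$ and $\xi_{m,i,e}=\mathbf 1\{e\text{ is true}\}$. Let $N$ be the largest even integer satisfying (5), and suppose that $N\ge2(T+1)h$.

Treat each time unit as a block. In block $j$, answer using only the true edges up to layer $(j+1)h$. The calls of block $j$ then depend on the path only through $s_{\le jh}$, so the first estimate of STEP 3 applies to every block. These answers are correct until the first escape. The output is thus early with probability at least $15/16$, a contradiction. Hence $T=\Omega(K/h)$.

**The remaining terms.** Let $\bar\rho\le1/4$ be the larger of the two thresholds in Lemma 2. We claim that

$$
T=\Omega(n\bar\rho K/h).\tag{9}
$$

If $\bar\rho<2/n$, this follows from the previous bound. Otherwise choose $\rho=2k/n\in[\bar\rho/2,\bar\rho]$, and let $N$ be the largest even integer satisfying (5). Lemma 2 forces $N<2h(2+4T/n_0)$. Since $T\ge n$, we obtain $c_2\rho K<N+2=O(hT/n)$, which proves (9).

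Substituting the two thresholds in (9) gives

$$
T=\Omega\Big(h^{-3/2}\sqrt{\tfrac nC}\,K\Big),\qquad T\sqrt{2TC/M+nh}=\Omega(h^{-2}\delta nK).
$$

If $2TC/M\le nh$, the second bound gives $T=\Omega(h^{-5/2}\delta\sqrt nK)$. Otherwise it gives $T=\Omega\big(h^{-4/3}(\delta nK)^{2/3}(M/C)^{1/3}\big)$. Together, these bounds prove the theorem. ∎

## Appendix C: Missing Proofs for Byz-Tree-PP

The choice of $q$, the inequality $E\ge K/q$ and condition (2) imply

$$
\frac{\sigma}{\sqrt C}\le L\gamma,\qquad
\delta\sigma\min\Big\{1,\sqrt{\frac M{CE}}\Big\}\le L\gamma,\qquad
\zeta\sqrt{\delta+1/C}=L\gamma.\tag{10}
$$

The constants in the error estimates below do not depend on $c_\gamma$. We repeatedly use $(t-u)_+\le t^2/(4u)$ for $u>0$.

### C.1 Technical lemmas

**Lemma 3.** For every attack, $\|\mathrm{Full}(x)-\nabla f(x)\|\le19\sqrt\delta\,\zeta$.

*Proof.* By Markov's inequality, at least $3G/4>M/2$ replies lie within $2\zeta$ of $\nabla f(x)$. Hence $a$ exists and $\|a-\nabla f(x)\|\le6\zeta$.

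Put $\lambda_0=12\zeta/\sqrt\delta$. Clipping moves an honest reply by at most

$$
\big(\|X_m-\nabla f(x)\|-\lambda_0/2\big)_+\le\frac{\|X_m-\nabla f(x)\|^2}{2\lambda_0}.
$$

The unclipped honest replies average to $\nabla f(x)$. For every attacker, the vector $a+\operatorname{clip}_{\lambda_0}(X_m-a)$ lies within $3\lambda_0/2$ of $\nabla f(x)$. The total error is therefore at most $\zeta^2/(2\lambda_0)+3\delta\lambda_0/2\le19\sqrt\delta\,\zeta$. ∎

Define $w^\star_m=1/(2\delta G)$ for $m\in\mathcal B$ and $w_m^\star=0$ for $m\in\mathcal G$. Put the remaining mass on index $0$. Substitution shows that these weights remove the Byzantine replies from the average:

$$
\widehat D(w^\star)=a+\frac{M}{GJ}\sum_{j:\,m_j\in\mathcal G}Y_j.\tag{11}
$$

**Lemma 4.** Consider a call to Diff in Algorithm 1, and let $D=\nabla f(x)-\nabla f(x')$. Conditionally on the past,

$$
\mathbb E\|\widehat D(w^\star)-D\|=O(hL\gamma),\qquad
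\mathbb E\|a+\bar Y-\widehat D(w^\star)\|\le3\delta\lambda .
$$

*Proof.* Write $D_m=\nabla f_m(x)-\nabla f_m(x')$. Assumption 2 gives $\frac1G\sum_{m\in\mathcal G}\|D_m-D\|^2\le4\zeta^2$.

Each sample difference has norm at most $L\gamma\ell$, and $L\gamma\ell/\sqrt b\le\sigma$. An honest reply $X$ from client $m$ therefore has mean $D_m$ and variance at most $\sigma^2$. The vector Hoeffding inequality gives

$$
\Pr(\|X-D_m\|>\lambda/4)\le2e^{-18h^2}.\tag{12}
$$

*The center.* A picked reply is Byzantine or farther than $\lambda/6$ from $D$ with probability at most $1/4+1/64<1/3$. These events are independent across the $h$ rounds. Outside an event $\mathcal E$ of probability at most $e^{-h/18}$, more than half of the picked replies are within $\lambda/6$ of $D$. In that case $\|a-D\|\le\lambda/2$.

Let $J_{\mathcal G}$ be the number of honest replies. By (11),

$$
\widehat D(w^\star)-D=\frac M{GJ}\sum_{m_j\in\mathcal G}(X_j-D)
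+\Big(\frac{MJ_{\mathcal G}}{GJ}-1\Big)(D-a)
+\frac M{GJ}\sum_{m_j\in\mathcal G}\big(Y_j-(X_j-a)\big).
$$

The vectors $a$, $D$ and $X_j$ have norm at most $L\gamma q$, and $q\le K$. The event $\mathcal E$ thus contributes $O(L\gamma q\,e^{-h/18})=O(L\gamma)$ to the expected norms of the last two terms.

*The first term.* It has mean zero, and sampling without replacement only reduces its variance. Its expected norm is $O((\sigma+\zeta)/\sqrt J)=O(L\gamma)$.

*The second term.* We have $\mathbb EJ_{\mathcal G}=GJ/M$ and $\operatorname{Var}(J_{\mathcal G})\le\delta J$. Outside $\mathcal E$, this term contributes $O(\lambda\sqrt{\delta/J})=O(hL\gamma)$.

*The third term.* Outside $\mathcal E$, clipping moves an honest reply by at most

$$
\big(\|X_j-D_{m_j}\|-\lambda/4\big)_++\big(\|D_{m_j}-D\|-\lambda/4\big)_+.
$$

By (12), the expectation of this bound is at most $4L\gamma q\,e^{-18h^2}+4\zeta^2/\lambda=O(L\gamma)$. This proves the first claim.

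For the second claim, (11) gives

$$
a+\bar Y-\widehat D(w^\star)=\frac1J\sum_{m_j\in\mathcal B}Y_j-\frac{|\mathcal B|}{GJ}\sum_{m_j\in\mathcal G}Y_j .
$$

Every $Y_j$ has norm at most $\lambda$, the expected fraction of Byzantine replies is at most $\delta$, and $|\mathcal B|/G\le2\delta$. ∎

### C.2 Proof of Theorem 2

**STEP 1 (An ideal estimator).** Each $g_k$ is $g_0$ plus at most $h$ estimated differences. Let $g_k^\star$ be obtained from the same replies with $w^\star$ in place of $w$. Lemmas 3 and 4 give

$$
\mathbb E\|g_k^\star-\nabla f(x_k)\|=O(h^2L\gamma).\tag{13}
$$

Let $\bar e$ be the average of $\mathbb E\|g_k-\nabla f(x_k)\|$ over all $qE$ steps. We show that $\bar e=O(h^3L\gamma)$.

**STEP 2 (The case $E<M/C$).** Here (10) gives $\delta\lambda=O(hL\gamma)$. The second part of Lemma 4 yields $\mathbb E\|g_k-g_k^\star\|\le3h\delta\lambda$. Together with (13), this gives $\bar e=O(h^2L\gamma)$.

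**STEP 3 (The case $E\ge M/C$).** In one call to Diff, put $V_m=(M/J)\,\#\{j:m_j=m\}$. Then

$$
0\le V_m\le M/C,\qquad\mathbb EV_m=1,\qquad\|U_m\|\le2\delta\lambda(1+V_m).
$$

The cohorts and the checked index are independent of the weights at the start of the phase. Since $z_m$ has at most $h$ summands,

$$
|z_m|\le4\delta\lambda h\frac MC,\qquad\mathbb E[z_m^2\mid w]\le16\delta^2\lambda^2h^2\frac MC .
$$

In particular, $\eta|z_m|\le\sqrt{M/(CE)}\le1$. Inequalities (3) and (10) now give

$$
\frac1E\sum_{t=1}^E\mathbb E\langle w^t-w^\star,z^t\rangle
=O\Big(\delta\lambda h^2\sqrt{\frac M{CE}}\Big)=O(h^3L\gamma).\tag{14}
$$

At the checked step of any phase,

$$
\|g_k-\tilde g\|=\langle v,g_k-\tilde g\rangle\le\langle w-w^\star,z\rangle+\|g_k^\star-\tilde g\|.
$$

The checked index is uniform and is drawn after all steps of the phase. Its expected error is therefore the average expected error in that phase. Combining Lemma 3 with (13) and (14) gives $\bar e=O(h^3L\gamma)$.

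**STEP 4 (Descent).** Smoothness implies

$$
f(x_{k+1})\le f(x_k)-\gamma\|\nabla f(x_k)\|+2\gamma\|g_k-\nabla f(x_k)\|+\frac{L\gamma^2}2 .
$$

Summing over all steps, we obtain

$$
\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma qE}+2\bar e+\frac{L\gamma}2\le\frac\varepsilon6+O\Big(\frac{\varepsilon}{c_\gamma}\Big)\le\frac\varepsilon3
$$

when $c_\gamma$ is large enough.

**STEP 5 (Cost).** Each lag $\ell<q$ occurs at most $q/\ell$ times in a phase. The batch sizes in a phase thus sum to at most $q+2n$. A phase takes time $O(h(q+n))$ and $O(hq)$ rounds.

There are $E=O(h^3K/q)$ phases. The method therefore uses $O(h^4K)$ rounds and time

$$
O\big(h^4(K+nK/q)\big)=O(h^4\mathcal T),
$$

where the last equality follows from the definition of $q$. ∎
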